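\documentclass{article}

\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}

\title{Optimal detection rates and local Kendall and Spearman bounds for
Chatterjee's rank correlation under tail monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
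Rockel proved that Chatterjee's rank correlation $\xi$ is at most Kendall's $\tau$ for stochastically increasing (SI) copulas, and at most Spearman's $\rho$ for copulas that are both left-tail decreasing (LTD) and right-tail increasing (RTI).
With $n$ observations, the classical rank tests therefore detect all such alternatives with $\xi\gg n^{-1/2}$.
We determine how much can be gained with any other statistic.
For both classes, the minimax rate for detecting $\xi$ is $\sqrt{\log n}/n$.
Under LTD alone or RTI alone the rate is $n^{-1/2}$, and the minimax power at level $\alpha$ against $\xi\geq t/\sqrt n$ converges to $\Phi(\frac{\sqrt5}{2}t-z_\alpha)$.
The lower bounds hold for all tests, even with known marginals, and are matched by rank tests.
For copulas that are both LTD and RTI, we also prove $\xi\leq\frac32\tau$ and find the optimal constants near independence:
$\xi\leq(\frac65+o(1))\tau$ and $\xi\leq(\frac45+o(1))\rho$.
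\end{abstract}

\section{Introduction}

Chatterjee's rank correlation $\xi$, see \cite{chatterjee,dss}, vanishes exactly under independence and equals one exactly when the second variable is a function of the first.
A large value of $\xi$ need not be visible in a sample.
B\"ucher and Dette \cite{bd} showed that, for every sample size, each sufficiently regular independence test has trivial worst-case power against $\xi=1$.

Positive dependence changes this.
For a bivariate copula $C$, Rockel \cite{rockel} proved that
\begin{equation}\label{eq:known}
\xi(C)\leq\tau(C)\quad\text{if $C$ is SI},
\qquad
\xi(C)\leq\rho(C)\quad\text{if $C$ is LTD and RTI}.
\end{equation}
The second bound had been obtained for the smaller class of SI copulas in \cite{ar}, and all definitions are recalled in Section~\ref{sec:prelim}.
Examples in \cite{rockel} show that the first bound fails under LTD and RTI, and that the second fails under a single tail condition.
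By \eqref{eq:known}, Kendall's and Spearman's tests detect every alternative in the respective class with $\xi\gg n^{-1/2}$.
We ask how far this can be improved, first by replacing $\tau$ and $\rho$ with arbitrary statistics, and then by optimizing the constants in \eqref{eq:known}.

Consider $n$ independent observations with continuous marginals and copula $C$, and the null hypothesis that $C$ is the independence copula $\Pi$.
Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha:=\Phi^{-1}(1-\alpha)$.
For a class $\cA$ of copulas and $\varepsilon\in(0,1]$, the \emph{minimax power} is
\[
\beta_n(\cA,\varepsilon):=\sup_{\varphi}\ \inf\{\E_C\varphi: C\in\cA,\ \xi(C)\geq\varepsilon\},
\]
where $\varphi$ ranges over the possibly randomized rank tests with $\E_\Pi\varphi\leq\alpha$.
Our first result shows that the rate $n^{-1/2}$ can be improved almost quadratically, but not to $1/n$.

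\begin{theorem}[Detection rate under SI, or under LTD and RTI]\label{thm:rate}
Let $\cA$ be the class of SI copulas, or the class of copulas that are both LTD and RTI. Then
\[
\lim_{n\to\infty}\beta_n(\cA,\varepsilon_n)=
\begin{cases}
\alpha,&\text{if } n\varepsilon_n/\sqrt{\log n}\to0,\\
1,&\text{if } n\varepsilon_n/\sqrt{\log n}\to\infty.
\end{cases}
\]
\end{theorem}

The test rests on a deterministic inequality, Theorem~\ref{thm:binning}.
Under both tail conditions, $O(\log n)$ bins for the first coordinate retain a fixed fraction of $\xi$, up to a small additive error, although the conditional laws may oscillate arbitrarily fast.

Under a single tail condition both bounds in \eqref{eq:known} fail, but uniform detection remains possible.
The rate is much slower, and here we obtain the exact limiting power.

\begin{theorem}[Minimax power under one tail condition]\label{thm:onetail}
Let $\cA$ be the class of LTD copulas or the class of RTI copulas. For every $t>0$,
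\[
\lim_{n\to\infty}\beta_n\Bigl(\cA,\frac{t}{\sqrt n}\Bigr)
=\Phi\Bigl(\frac{\sqrt5}{2}\,t-z_\alpha\Bigr).
\]
\end{theorem}

In both theorems, the impossibility part is proved for arbitrary tests with known marginals, so the restriction to rank tests costs nothing.

Earlier power results for $\xi$ concern specific tests or smooth alternatives.
Chatterjee's own test has detection threshold $\xi\asymp n^{-1/2}$ under regularity assumptions \cite{adn}, see also \cite{sdh}, and more powerful variants are studied in \cite{ad,lh}.
Minimax rates for independence testing over smoothness classes are given in \cite{bks}.
Siburg \cite{siburg} constructs a consistent isotonic estimator of the monotone part of $\xi$, which equals $\xi$ under SI.
The closest precedent for Theorem~\ref{thm:rate} is due to Wei, Wainwright and Guntuboyina \cite{wwg}.
They found the squared radius $\sqrt{\log d}$ for testing a constant against a monotone mean in a $d$-dimensional Gaussian model.
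Our lower bound adapts their use of geometric scales and the sparse priors of \cite{baraud,is}.
We are not aware of earlier minimax rates for $\xi$ over positive-dependence classes.

We next turn to the constants.
Under LTD and RTI, combining \eqref{eq:known} with the classical inequality $\rho\leq3\tau$, see \cite[Ch.~5]{nelsen}, gives $\xi\leq3\tau$.
We halve this constant and determine the optimal constants near independence, which are the ones that govern local power.

\begin{theorem}[Kendall and Spearman bounds under LTD and RTI]\label{thm:bounds}
There is an absolute constant $c_0$ such that every copula that is LTD and RTI satisfies
\[
\xi\leq\tfrac32\tau,\qquad
\xi\leq\tfrac65\tau+c_0\tau^{9/8},\qquad
\xi\leq\tfrac45\rho+c_0\rho^{9/8}.
\]
The coefficients $\frac65$ and $\frac45$ are optimal: along a family of such copulas converging to $\Pi$, one has $\xi/\tau\to\frac65$ and $\xi/\rho\to\frac45$.
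\end{theorem}

\begin{corollary}[Worst-case power of the classical tests]\label{cor:classical}
Let $t>0$. The infimum of the power of the one-sided level-$\alpha$ Kendall test over $\{C\in\cA:\xi(C)\geq t/\sqrt n\}$ converges to $\Phi(\kappa t-z_\alpha)$, where
\[
\kappa=\tfrac32\ \text{ for SI},\qquad
\kappa=\tfrac54\ \text{ for LTD and RTI},\qquad
\kappa=0\ \text{ for LTD alone}.
\]
For the last two classes, Spearman's test has the same limits.
\end{corollary}

Thus Kendall's test misses the optimal rate in each of the three classes.
Two constants are not determined here.
These are the sharp constant at the rate in Theorem~\ref{thm:rate}, and the best global constant $c$ in $\xi\leq c\tau$ under LTD and RTI, which we only place in $(\frac65,\frac32]$.

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:binning} proves the binning inequality, and Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}.
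Section~\ref{sec:onetail} treats a single tail condition.
Section~\ref{sec:bounds} proves Theorem~\ref{thm:bounds} and Corollary~\ref{cor:classical}.

\section{Preliminaries}\label{sec:prelim}

We use the same symbol for a copula and its probability measure, and write $\Pi(u,v)=uv$ and $W(u,v)=(u+v-1)_+$.
Integrals without limits are over $[0,1]$ or $[0,1]^2$, and $|I|$ is the Lebesgue measure of $I$.
Convergence of copulas is uniform convergence, for which the set of copulas is compact.

For $(U,V)\sim C$, let $h(u,v)=\Prob(V\leq v\mid U=u)$ be a jointly measurable version that is a distribution function in $v$ for each $u$.
Conversely, any such function with $\int h(u,v)\de u=v$ defines a copula.
Put
\[
g(u,v):=h(u,v)-v,\qquad G(u,v):=C(u,v)-uv=\int_0^u g(s,v)\de s.
\]
The three rank correlations are
\begin{equation}\label{eq:coefficients}
\xi(C)=6\int g^2\de\Pi,\qquad
\rho(C)=12\int G\de\Pi,\qquad
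\tau(C)=4\int G\de\Pi+4\int G\de C.
\end{equation}
The last formula follows from $\tau=4\int C\de C-1$ and $\E[UV]=\frac14+\int G\de\Pi$.

The copula is \emph{stochastically increasing} (SI) if $h$ can be chosen non-increasing in $u$.
It is \emph{left-tail decreasing} (LTD) if $G(u,v)/u$ is non-increasing in $u$, and \emph{right-tail increasing} (RTI) if $G(u,v)/(1-u)$ is non-decreasing in $u$.
These are the conventions of \cite{nelsen,rockel}.
Equivalently, for every $v$ and almost every $u$,
\begin{equation}\label{eq:tails}
ug(u,v)\leq G(u,v)\quad\text{(LTD)},\qquad
-(1-u)g(u,v)\leq G(u,v)\quad\text{(RTI)}.
\end{equation}
SI implies both tail conditions.
Either tail condition implies $G\geq0$, and hence $\tau\geq\rho/3\geq0$.
Passing to the \emph{survival copula}, the law of $(1-U,1-V)$, replaces $G(u,v)$ by $G(1-u,1-v)$.
This exchanges LTD and RTI and preserves $\xi$, $\rho$ and $\tau$.

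Following \cite[Sec.~5]{rockel}, set
\[
Q(v):=\int g^2\de u,\qquad P(v):=\int g_+\de u=\int g_-\de u,\qquad B(v):=\int G\de u.
\]
Since $-v\leq g\leq1-v$, we have $Q\leq(1-v)P+vP=P$.
Integration by parts gives $\int ug\de u=-B$, so that
\begin{equation}\label{eq:PB}
\int\bigl(ug_++(1-u)g_-\bigr)\de u=P(v)-B(v).
\end{equation}
Under LTD and RTI the integrand is at most $G$.
In this case we obtain, as in \cite[Lem.~5.1]{rockel},
\begin{equation}\label{eq:QPB}
Q(v)\leq P(v)\leq2B(v),\qquad 0\leq G(u,v)\leq P(v).
\end{equation}

Ranks do not depend on the marginals, so we write the sample as $(U_i,V_i)\sim C$, $i=1,\dots,n$.
The probability of any given pattern of ranks among finitely many observations is continuous in $C$, by the portmanteau theorem and the absence of ties.
We need the following standard facts from \cite{hoeffding}.

\begin{lemma}\label{lem:ustat}
Let $\hat\theta$ be a U-statistic of order $d\leq n$ with mean $\theta(C)$, whose symmetric kernel depends only on ranks and is bounded by $b$ in absolute value.
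Then $\Var_C\hat\theta\leq db^2/n$.
If the kernel is fixed and $C_n\to\Pi$, then $\sqrt n(\hat\theta-\theta(C_n))$ has, under $C_n$, the same centered normal limit as in the case $C_n\equiv\Pi$.
\end{lemma}

\begin{proof}
The variance bound is Hoeffding's.
For a fixed bounded kernel, $\hat\theta$ differs from its H\'ajek projection by $O(1/n)$ in $L^2$, uniformly in $C$.
The projection is an average of uniformly bounded i.i.d.\ terms.
Their variance is a polynomial in pattern probabilities and hence continuous in $C$.
Lindeberg's theorem gives the claim.
\end{proof}

\section{Binning under tail monotonicity}\label{sec:binning}

Let $0=u_0<\dots<u_N=1$, and put $I_j:=(u_{j-1},u_j]$ and $d_j(v):=G(u_j,v)-G(u_{j-1},v)$.
Averaging the conditional laws over each bin $I_j$ replaces $Q(v)$ by the smaller quantity $\sum_jd_j(v)^2/|I_j|$.
The two tail conditions give a reverse inequality when the bins shrink geometrically towards the endpoints.

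\begin{theorem}[Binning inequality]\label{thm:binning}
Let $C$ be LTD and RTI, and suppose that $|I_j|\leq\gamma\min\{u_{j-1},1-u_j\}$ for $1<j<N$. Then, for every $v\in[0,1]$,
\[
Q(v)\leq4(1+\gamma)^2\sum_{j=1}^N\frac{d_j(v)^2}{|I_j|}+|I_1|+|I_N|.
\]
\end{theorem}

\begin{proof}
Fix $v$ and omit it from the notation.
Let $\tilde G$ be the piecewise linear interpolant of $G$ at $u_0,\dots,u_N$.
For $u\in I_j$ with $1<j<N$, LTD and RTI give, respectively,
\[
G(u)\leq\frac{u}{u_{j-1}}G(u_{j-1})\leq(1+\gamma)G(u_{j-1}),\qquad
G(u)\leq\frac{1-u}{1-u_j}G(u_j)\leq(1+\gamma)G(u_j).
\]
Hence $G\leq(1+\gamma)\tilde G$ on these bins, and \eqref{eq:tails} yields
$|g(u)|\leq(1+\gamma)\tilde G(u)/\min\{u,1-u\}$ almost everywhere on them.
As $\tilde G(0)=\tilde G(1)=0$, Hardy's inequality on each half of $[0,1]$ shows that
\[
\int\frac{\tilde G(u)^2}{\min\{u,1-u\}^2}\de u
\leq4\int\tilde G'(u)^2\de u=4\sum_{j=1}^N\frac{d_j^2}{|I_j|}.
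\]
On $I_1$ and $I_N$, use $|g|\leq1$.
\end{proof}

\section{From binning to the detection rate}\label{sec:rate}

SI copulas are LTD and RTI, and the constant test has power $\alpha$.
Theorem~\ref{thm:rate} therefore follows from the two propositions of this section.

\begin{proposition}\label{prop:rate-upper}
There are level-$\alpha$ rank tests with the following property.
Whenever $n\varepsilon_n/\sqrt{\log n}\to\infty$, their power tends to one uniformly over the copulas that are LTD and RTI and satisfy $\xi\geq\varepsilon_n$.
\end{proposition}

\begin{proof}
Let $n$ be large, and let $m=2^{k+1}-1$ be the largest integer of this form with $3m\leq n$.
Take three disjoint subsamples $(U_i,V_i)$, $(U_i',V_i')$ and $(U_i'',V_i'')$, $i=1,\dots,m$.
Let $r$ be the largest power of two not exceeding $\sqrt{\log n}$.

\emph{The bins.}
The points $U_i''$ cut $[0,1]$ into $m+1$ spacings.
Merge consecutive spacings into $N=O(\log n)$ bins $I_j$, containing
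\[
(n_1,\dots,n_N)=(r,r,2r,4r,\dots,2^{k-1},2^{k-1},\dots,4r,2r,r,r)
\]
spacings, and put $p_j:=n_j/(m+1)$.
The length $|I_j|$ has a beta distribution with mean $p_j$ and variance at most $p_j^2/n_j$.
By Chebyshev's inequality, the event
\[
\mathcal E:=\bigl\{\tfrac12p_j\leq|I_j|\leq\tfrac32p_j\text{ for all }j\bigr\}
\]
fails with probability at most $\sum_j4/n_j\leq24/r\to0$.
For $1<j<N$, the number $n_j$ is at most the sum of the preceding entries and at most the sum of the following ones.
On $\mathcal E$, Theorem~\ref{thm:binning} thus applies with $\gamma=3$ and gives
\begin{equation}\label{eq:random-bins}
Q(v)\leq128\sum_j\frac{d_j(v)^2}{p_j}+\frac{3r}{m}\qquad\text{for all }v.
\end{equation}

\emph{The statistic.}
Define $Z_i\in\mathbb R^{N\times m}$ and $T_n$ by
\[
Z_i(j,l):=\frac{\ind\{U_i\in I_j\}}{\sqrt{mp_j}}
\bigl(\ind\{V_i\leq V_l''\}-\ind\{V_i'\leq V_l''\}\bigr),
\qquad
T_n:=\frac{1}{m(m-1)}\sum_{i\neq i'}\langle Z_i,Z_{i'}\rangle,
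\]
with the Euclidean inner product.
This is a rank statistic, and we reject when it exceeds its $(1-\alpha)$-quantile under $\Pi$.

Condition on the third subsample, and assume that $\mathcal E$ holds.
The $Z_i$ are then i.i.d.\ with mean $\mu(j,l)=d_j(V_l'')/\sqrt{mp_j}$, so $T_n$ has mean $\|\mu\|^2$.
At most one row of $Z_1$ is nonzero.
The Cauchy--Schwarz inequality within that row gives, for every $x$,
\[
\E\langle Z_1,x\rangle^2\leq\sum_j\frac{|I_j|}{p_j}\sum_lx(j,l)^2\leq\tfrac32\|x\|^2.
\]
Likewise $\E\|Z_1\|^2\leq\frac32N$.
The conditional variance of $T_n$ is therefore at most
\begin{equation}\label{eq:variance}
\frac4m\E\langle Z_1,\mu\rangle^2+\frac{2}{m(m-1)}\E\langle Z_1,Z_2\rangle^2
\leq\frac{6\|\mu\|^2}{m}+\frac{5N}{m^2}.
\end{equation}

\emph{The power.}
Under $\Pi$ we have $\mu=0$.
By \eqref{eq:variance}, the critical value is $O(\sqrt{\log n}/n)=o(\varepsilon_n)$.
Now let $\xi=\xi(C)\geq\varepsilon_n$.
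The variables $Q(V_l'')$ lie in $[0,1]$ and have mean $\xi/6$.
Their average is thus at least $\xi/12$, except with probability at most $24/(m\xi)$.
Since $r/m=o(\varepsilon_n)$, averaging \eqref{eq:random-bins} over $v=V_1'',\dots,V_m''$ shows that $\|\mu\|^2\geq\varepsilon_n/2000$ with probability tending to one.
In that case \eqref{eq:variance} bounds the conditional probability of $T_n\leq\|\mu\|^2/2$ by
\[
O\Bigl(\frac1{n\varepsilon_n}+\frac{\log n}{n^2\varepsilon_n^2}\Bigr)=o(1).
\]
All estimates are uniform in $C$.
\end{proof}

For the lower bound, we place a weak signal on a sparse random set of the $O(\log n)$ scales near $u=0$.

\begin{proposition}\label{prop:rate-lower}
If $n\varepsilon_n/\sqrt{\log n}\to0$, then every sequence of level-$\alpha$ tests based on $(U_i,V_i)_{i\leq n}$ has worst-case power at most $\alpha+o(1)$ over the SI copulas with $\xi\geq\varepsilon_n$.
\end{proposition}

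\begin{proof}
Let $J:=\lfloor\log_4n\rfloor-1$.
For $1\leq j\leq J$ and $S\subseteq\{1,\dots,J\}$, put
\[
\psi_j(u):=2^j\bigl(\ind\{u\leq4^{-j}\}-4^{-j}\bigr),\qquad
a_S:=n^{-1/2}\sum_{j\in S}\psi_j.
\]
The function $a_S$ is non-increasing, has integral zero, and satisfies $|a_S|\leq2^{J+1}n^{-1/2}\leq1$.
Hence $c_S(u,v):=1+a_S(u)(1-2v)$ is the density of a copula $C_S$.
It is SI because $g(u,v)=a_S(u)v(1-v)$.
In $L^2[0,1]$ we have
$\langle\psi_j,\psi_k\rangle=2^{-|j-k|}-2^{-j-k}\geq0$, and in particular $\|\psi_j\|_2^2\geq\frac34$.
Thus
\begin{equation}\label{eq:xi-S}
\xi(C_S)=\tfrac15\|a_S\|_2^2\geq\frac{3\,\#S}{20n}.
\end{equation}

Include each index in $S$ independently with probability $p:=J^{-3/4}(1+n\varepsilon_n)^{1/2}$.
Then $Jp^2\to0$ and $Jp/(1+n\varepsilon_n)\to\infty$.
By \eqref{eq:xi-S}, $\xi(C_S)\geq\varepsilon_n$ with probability tending to one.

Let $L:=\E_S\prod_{i\leq n}c_S(U_i,V_i)$ be the likelihood ratio of the mixture, and let $S'$ be an independent copy of $S$.
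Then
\[
\E_\Pi L^2=\E\bigl(1+\tfrac13\langle a_S,a_{S'}\rangle\bigr)^n
\leq\E\exp\Bigl(\sum_{j\in S}x_j\Bigr),
\qquad x_j:=\tfrac13\sum_{k\in S'}2^{-|j-k|}.
\]
Here $0\leq x_j\leq1$ and $\sum_{j\leq J}x_j\leq\#S'$.
We integrate first over $S$ and then over $S'$, each time using $e^x-1\leq2x$ on $[0,1]$.
For $p\leq\frac12$ this gives
\[
\E_\Pi L^2\leq\E\exp(2p\,\#S')\leq\exp(4Jp^2)\to1.
\]
Every level-$\alpha$ test $\varphi$ therefore satisfies
$\E_S\E_{C_S}\varphi=\E_\Pi[L\varphi]\leq\alpha+(\E_\Pi L^2-1)^{1/2}=\alpha+o(1)$, and the claim follows.
\end{proof}

The densities $c_S$ are bounded by $2$.
They are also totally positive of order two, since $a_S$ and $1-2v$ are both non-increasing.
Adding these two assumptions thus does not improve the rate.

\section{The minimax power under one tail condition}\label{sec:onetail}

By passing to survival copulas, it suffices to prove Theorem~\ref{thm:onetail} for LTD.
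This condition bounds $g$ from above only, so $g$ may have rare but large negative values.
As a result, $\xi$ can be of first order in $G$.
For an integer $K\geq1$, define
\[
\Lambda_K(C):=\int\Bigl(6v+3(1-u)^K+\frac1K\Bigr)\frac{G(u,v)}{u}\de\Pi.
\]

\begin{lemma}\label{lem:linear}
If $C$ is LTD and $\|G\|_\infty\leq1/(3K^2)$, then $\xi(C)\leq\Lambda_K(C)$.
\end{lemma}

\begin{proof}
Put $\ell:=G/u\in[0,1]$.
By \eqref{eq:tails}, $0\leq h\leq C/u=v+\ell$.
Integration by parts gives
\[
\int h^2\de u\leq\int\frac{\partial_u(C^2)}{2u}\de u=\frac{v^2}{2}+\frac12\int(v+\ell)^2\de u.
\]
Subtracting $v^2$ and integrating over $v$, we obtain $\xi\leq\int(6v+3\ell)\ell\de\Pi$.
Finally, $1\leq(1-u)^K+Ku$ implies $\ell\leq(1-u)^K+KG\leq(1-u)^K+1/(3K)$.
\end{proof}

The weight $1/u$ is unbounded, but $\Lambda_K$ can still be estimated from ranks at the parametric rate.

\begin{lemma}\label{lem:estimate}
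For each $K$ there are rank statistics $\hat\Lambda_K$ with $\E_C(\hat\Lambda_K-\Lambda_K(C))^2=O(1/n)$, uniformly in $C$, such that
\[
\sqrt n\bigl(\hat\Lambda_K-\Lambda_K(C_n)\bigr)\to N(0,\sigma_K^2)
\]
in distribution under any sequence $C_n\to\Pi$.
Moreover, $\sigma_K\to2/\sqrt5$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Put $b_k:=1/K+3\cdot\ind\{k>K\}\leq4$ and $\theta_k(C):=\E_C[(1-U)^k(3V^2+b_kV)]$.
Expanding $1/u=\sum_{k\geq1}(1-u)^{k-1}$ and using Fubini's theorem, which applies since $|G|\leq u$, we get
\[
\Lambda_K(C)=\sum_{k\geq1}\int(1-u)^{k-1}(6v+b_k)G\de\Pi
=\sum_{k\geq1}\frac{\theta_k(\Pi)-\theta_k(C)}{k}.
\]
Let $\hat\theta_k$ be the U-statistic of order $k+3$ obtained by symmetrizing
\[
\ind\{U_1<\min(U_2,\dots,U_{k+1})\}
\bigl(3\cdot\ind\{V_1>\max(V_{k+2},V_{k+3})\}+b_k\ind\{V_1>V_{k+2}\}\bigr).
\]
Its mean is $\theta_k(C)$.
The first indicator equals one for a fraction $1/(k+1)$ of all orderings of the observations, so the symmetrized kernel takes values in $[0,7/(k+1)]$.
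By Lemma~\ref{lem:ustat}, $\Var\hat\theta_k\leq98/(kn)$.
Define
\[
\hat\Lambda_K:=\sum_{k=1}^{n-3}\frac{\theta_k(\Pi)-\hat\theta_k}{k}.
\]
The bias is at most $\sum_{k>n-3}7/(k(k+1))=O(1/n)$, and the $k$th term has standard deviation $O(k^{-3/2}n^{-1/2})$.
This proves the mean-square bound.
It also shows that the centered terms with $k>k_0$ contribute $O((k_0n)^{-1/2})$ in $L^2$, uniformly in $C$.

Under $\Pi$, a rank U-statistic for $\E[a(U)b(V)]$, with polynomials $a$ and $b$, has influence function $(a(u)-\int a)(b(v)-\int b)$.
Apply Lemma~\ref{lem:ustat} to the first $k_0$ terms and let $k_0\to\infty$.
This gives the normal limit, with
\[
\sigma_K=\Bigl\|\sum_{k\geq1}\frac1k\Bigl((1-u)^k-\frac1{k+1}\Bigr)
\Bigl(3v^2-1+b_k\bigl(v-\tfrac12\bigr)\Bigr)\Bigr\|_{L^2(\Pi)}.
\]
The $k$th term has norm $O(k^{-3/2})$, uniformly in $K$, and $b_k\to0$ as $K\to\infty$.
Hence $\sigma_K\to\|(-\log u-1)(3v^2-1)\|_{L^2(\Pi)}=2/\sqrt5$.
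\end{proof}

For the lower bound, we start from a copula that deviates from $\Pi$ in the direction of this limiting score.
It satisfies the LTD inequality with some slack, and we use the slack to insert oscillations that raise $\xi$ from order $\delta^2$ to order $\delta$.
Random phases on narrow strips, a standard device in nonparametric lower bounds \cite{is}, hide the oscillations from the sample.

\begin{proposition}[Hidden dependence under LTD]\label{prop:hidden}
Let $0<\eta<\frac12$ and $a(u):=\eta^2-1-\log\max\{u,\eta^2\}$.
There is $\delta_0(\eta)>0$ such that, for $0<\delta\leq\delta_0(\eta)$, the function $1+\delta a(u)(1-3v^2)$ is the density of a copula $\bar C$, and every test $\varphi$ based on $(U_i,V_i)_{i\leq n}$, for any $n$, satisfies
\[
\inf\bigl\{\E_C\varphi: C\text{ is LTD},\ \xi(C)\geq\tfrac45(1-2\eta)^3\delta\bigr\}\leq\E_{\bar C}\varphi.
\]
\end{proposition}

\begin{proof}
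Let $\delta\leq\min\{\frac12,\eta/\|a\|_\infty\}$, and put $b(v):=v-v^3$ and $A(u):=\int_0^ua$.
Direct integration gives
\begin{equation}\label{eq:slack}
A(1)=0,\qquad \frac{A(u)}u-a(u)=\Bigl(1-\frac{\eta^2}{u}\Bigr)_+.
\end{equation}
In particular, $\bar C$ is a copula.
With $p:=\delta/(1+\delta)$, define distribution functions on $[0,1]$ by
\[
F_z(v):=
\begin{cases}
v\,\ind\{pv^2\geq z\},&0\leq z<p,\\
v+\delta b(v),&p\leq z<1.
\end{cases}
\]
Since $(1-p)\delta=p$, they satisfy
\begin{equation}\label{eq:Fz}
\int F_z(v)\de z=v,\qquad F_z(v)-v\leq\delta b(v),\qquad
\iint(F_z(v)-v)^2\de z\de v\geq\frac{2p}{15}.
\end{equation}
The last bound is the contribution $p\int v^2(1-v^2)\de v$ of $z<p$.

Let $m\geq\eta^{-2}$, and divide $[\eta,1)$ into $m$ strips $[x_j,x_j+w)$ of width $w=(1-\eta)/m$.
Given phases $\omega\in[0,1)^m$, define on the $j$th strip
\[
e(u,v):=F_z(v)-v,\qquad z=\frac{u-x_j}{w}+\omega_j \bmod 1,
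\]
and set $e:=0$ outside the strips.
Put
\[
h(u,v):=v+\delta a(u)b(v)+(1-2\eta)e(u,v).
\]
For each $u$, this is a convex combination of the distribution functions $v+e$ and $v+\frac{\delta}{2\eta}ab$.
The latter is non-decreasing because $|b'|\leq2$.
Moreover, $e$ integrates to zero over each strip, so $\int h\de u=v$.
Thus $h$ defines a copula $C_\omega$.

We check that $C_\omega$ is LTD.
For $u<\eta$, the inequality $G/u\geq g$ follows from \eqref{eq:slack}.
For $u$ in the $j$th strip, \eqref{eq:Fz} gives
\[
\frac1u\int_0^ue(s,v)\de s=-\frac1u\int_u^{x_j+w}e(s,v)\de s
\geq-\frac{\delta b(v)}{m\eta}\geq-\eta\,\delta b(v).
\]
Together with \eqref{eq:slack} and $e\leq\delta b$, this yields
\[
\frac Gu-g\geq\delta b(v)\bigl[(1-\eta)-(1-2\eta)(1+\eta)\bigr]=2\eta^2\delta b(v)\geq0.
\]

Next, \eqref{eq:Fz} and the triangle inequality in $L^2(\Pi)$ give
\[
\sqrt{\xi(C_\omega)/6}\geq(1-2\eta)\sqrt{2p(1-\eta)/15}-\delta\|a\|_2\|b\|_2.
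\]
As $p\sim\delta$ and $1-\eta>1-2\eta$, we get $\xi(C_\omega)\geq\frac45(1-2\eta)^3\delta$ for all $\delta$ below a threshold depending only on $\eta$.

Finally, choose the phases independently and uniformly.
With probability at least $1-n^2/m$, no two of $U_1,\dots,U_n$ share a strip.
Given such $U_i$, and after averaging over $\omega$, the $V_i$ are independent.
By \eqref{eq:Fz}, their distribution functions are $v+\delta a(U_i)b(v)$, as under $\bar C$.
Hence $\E_\omega\E_{C_\omega}\varphi\leq\E_{\bar C}\varphi+n^2/m$, and it remains to let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onetail}]
Write $\beta_n$ for the minimax power in the theorem.
Fix $\eta$ and apply Proposition~\ref{prop:hidden} with $\sqrt n\,\delta=\frac54t(1-2\eta)^{-3}$.
Then $\beta_n$ is at most the power of the Neyman--Pearson test of $\Pi$ against $\bar C$.
The score $a(u)(1-3v^2)$ is bounded and centered, and its norm is $2\|a\|_2/\sqrt5$.
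By local asymptotic normality, see \cite[Ch.~15]{vdv}, that power converges to
\[
\Phi\Bigl(\frac{\sqrt5}{2}\,\frac{\|a\|_2}{(1-2\eta)^3}\,t-z_\alpha\Bigr).
\]
As $\eta\to0$, we have $\|a\|_2\to\|\log u+1\|_2=1$.
Thus $\limsup_n\beta_n\leq\Phi(\frac{\sqrt5}2t-z_\alpha)$.

Conversely, fix $K$ so large that $\sigma_K>0$, and reject when $\hat\Lambda_K$ exceeds its $(1-\alpha)$-quantile under $\Pi$.
By Lemma~\ref{lem:estimate}, this quantile is $(\sigma_Kz_\alpha+o(1))/\sqrt n$.
Let $C_n$ be LTD with $\xi(C_n)\geq t/\sqrt n$.
By compactness, it suffices to consider subsequences along which $C_n$ converges.
If the limit is not $\Pi$, then $\Lambda_K(C_n)\geq\rho(C_n)/(12K)$ stays away from zero, and the power tends to one.
If the limit is $\Pi$, then Lemma~\ref{lem:linear} gives $\Lambda_K(C_n)\geq t/\sqrt n$ for large $n$.
By Lemma~\ref{lem:estimate}, the power is then at least $\Phi(t/\sigma_K-z_\alpha)-o(1)$.
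Hence $\liminf_n\beta_n\geq\Phi(t/\sigma_K-z_\alpha)$, and we let $K\to\infty$.
\end{proof}

\begin{example}[Quadrant dependence does not suffice]
The tail condition cannot be weakened to $G\geq0$.
For $V=mU\bmod1$ with $m\in\mathbb N$, one has $\xi=1$ and $0\leq G\leq1/m$.
For fixed $n$, the power of any rank test converges to its size as $m\to\infty$.
This is the argument of \cite{bd}, and it gives $\beta_n(\{C:C\geq\Pi\},1)=\alpha$ for every $n$.
\end{example}

\section{The Kendall and Spearman constants under LTD and RTI}\label{sec:bounds}

We begin with the global bound.

\begin{proposition}\label{prop:global}
If $C$ is LTD and RTI, then $\xi(C)\leq6\int P(v)\de v\leq\frac32\tau(C)$.
\end{proposition}

\begin{proof}
The first inequality follows from $Q\leq P$.
For almost every $u$, the inequalities \eqref{eq:tails} hold for all rational $v$.
By continuity of $G$, they then hold for all $v$, and also for the left limits of $g(u,\cdot)$.
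Fix such a $u$, and let $q$ be the quantile function of $h(u,\cdot)$.
From $h(u,q(z)-)\leq z\leq h(u,q(z))$ we obtain
\[
G(u,q(z))\geq u\,(z-q(z))_++(1-u)\,(z-q(z))_-,\qquad0<z<1.
\]
Moreover, $\int(z-q(z))_\pm\de z=\int g_\pm(u,v)\de v$, since both sides measure the same area between the diagonal and the graph of $h(u,\cdot)$.
Integrating over $z$ and $u$ and using \eqref{eq:PB} gives $\int G\de C\geq\int(P-B)\de v$.
By \eqref{eq:coefficients}, $\tau\geq4\int P\de v$.
\end{proof}

The local constants come from a weighted variant of \cite[Lem.~3.2]{rockel}.
After a reflection, that lemma states $\int f^2\leq\frac23\int f$ for the functions considered below.

\begin{lemma}\label{lem:weighted}
Let $f\colon[0,1]\to[0,\infty)$ be such that $v+f(v)$ is non-decreasing and at most one. Then
\[
\int f(v)^2\de v\leq\frac45\int(1-v^2)f(v)\de v.
\]
\end{lemma}

\begin{proof}
Piecewise linear interpolation preserves the assumptions and converges almost everywhere, so we may assume that $f$ is Lipschitz.
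Integration by parts then verifies the identity
\[
2\int(1-v^2)f\de v-\frac52\int f^2\de v
=\int v(1-v)f\,(1+f')\de v+\int(2+v)f\,(1-v-f)\de v.
\]
Both integrands on the right are nonnegative.
\end{proof}

Let $\Pi_s$ be the ordinal sum of two product copulas on $[0,s]$ and $[s,1]$.
By \cite[Prop.~4.3]{rockel}, it is SI with $\xi=\tau=2s(1-s)$.
The pointwise maximum of two such equality cases is asymptotically extremal for both of our local bounds.

\begin{example}[The extremal family]\label{ex:extremal}
For $0<a<\frac12$, put $w:=a/(1-a)$ and $C_a:=\max\{\Pi_a,\Pi_{1-a}\}$.
On $[a,1-a]^2$,
\[
C_a(u,v)=a+\frac{(u-a)(v-a)}{1-a}+w(u+v-1)_+.
\]
On $[0,a]^2$ the maximum equals $\Pi_a$, on $[1-a,1]^2$ it equals $\Pi_{1-a}$, and elsewhere it equals $\min\{u,v\}$.
So $C_a$ is a copula, namely the ordinal sum of $\Pi$, $(1-w)\Pi+wW$ and $\Pi$ on $[0,a]$, $[a,1-a]$ and $[1-a,1]$.
It is LTD and RTI, because pointwise maxima preserve the monotonicity of $G/u$ and of $G/(1-u)$.
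The counterexample in \cite[Ex.~4.4]{rockel} is the $4\times4$ checkerboard approximation of $C_{1/4}$.

The middle component has $\xi=w^2$, $\rho=-w$ and $\tau=-w(2+w)/3$.
Recall that $1-\xi=6\int h(1-h)\de\Pi$, that $1-\tau$ is twice the probability of discordance, and that $1-\rho=6\E(U-V)^2$.
In an ordinal sum, a block of length $p$ thus enters these quantities with weights $p^2$, $p^2$ and $p^3$.
We obtain
\begin{align*}
\xi(C_a)&=1-2a^2-(1-2a)^2(1-w^2)=4a-5a^2+O(a^3),\\
\tau(C_a)&=1-2a^2-(1-2a)^2\bigl(1+\tfrac13w(2+w)\bigr)=\tfrac{10}3a-\tfrac{13}3a^2+O(a^3),\\
\rho(C_a)&=1-2a^3-(1-2a)^3(1+w)=5a+O(a^2).
\end{align*}
As $a\to0$, we have $C_a\to\Pi$, $\xi/\tau\to\frac65$ and $\xi/\rho\to\frac45$.
Since $\xi-\frac65\tau=\frac15a^2+O(a^3)$, the best global Kendall constant is strictly larger than $\frac65$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
By Proposition~\ref{prop:global} and Example~\ref{ex:extremal}, only the two local inequalities remain.
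Let $C\neq\Pi$ be LTD and RTI, and put $\epsilon:=\|G\|_\infty^{1/4}$ and $\bar B:=\int B\de v=\rho/12$.
We show that
\begin{equation}\label{eq:local}
\xi(C)\leq\frac{48}5\int G\de D+72\,\epsilon\rho(C)\qquad\text{for }D\in\{\Pi,C\}.
\end{equation}
This suffices.
The function $v\mapsto\max_uG(u,v)$ is $1$-Lipschitz, vanishes at $0$ and $1$, and is at most $2B(v)$.
Hence $\|G\|_\infty^2\leq2\bar B$ and $\epsilon\leq\rho^{1/8}$.
Taking $D=\Pi$ in \eqref{eq:local} gives the Spearman bound.
Averaging over the two choices of $D$ and using $\rho\leq3\tau$ gives the Kendall bound.

Since $\xi\leq\rho$ by \eqref{eq:QPB}, we may assume $\epsilon\leq\frac12$.
With $\mathcal T:=\{u+v<1\}$, it is enough to prove
\begin{equation}\label{eq:half}
\int g_+^2\de\Pi\leq\frac85\int_{\mathcal T}G\de D+72\,\epsilon\bar B.
\end{equation}
Indeed, applied to the survival copula, \eqref{eq:half} gives the same bound for $g_-$ and $\{u+v>1\}$.
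Adding the two bounds and multiplying by $6$ yields \eqref{eq:local}.

\emph{Step 1: the large values of $g$.}
Put $f:=(g-\epsilon)_+$ and $\Gamma(v):=\int f(u,v)\de u$.
For each $u$, Lemma~\ref{lem:weighted} applies to $f(u,\cdot)$, because $v+f=\max\{v,h-\epsilon\}$.
We have $g_+^2\leq f^2+2\epsilon g_+$, and \eqref{eq:QPB} gives $\int\Gamma\de v\leq\int g_+\de\Pi\leq2\bar B$.
Therefore
\begin{equation}\label{eq:step1}
\int g_+^2\de\Pi\leq\frac45\int(1-v^2)\Gamma(v)\de v+4\epsilon\bar B.
\end{equation}

\emph{Step 2: a minorant of $G$.}
For $u\geq\epsilon$, LTD gives $g\leq\epsilon^4/u\leq\epsilon$, so $f$ vanishes there almost everywhere.
For $u\leq\epsilon$, RTI and \eqref{eq:QPB} give $g_-\leq2G\leq4B(v)$.
Hence $G(\epsilon,v)\geq\Gamma(v)-4\epsilon B(v)$.
By RTI, $G(u,v)\geq(1-u)G(\epsilon,v)$ for $u\geq\epsilon$.
With $H(u,v):=(1-u)\Gamma(v)\ind\{\epsilon<u<1-v\}$, it follows that $G\ind_{\mathcal T}\geq H-4\epsilon B(v)$.
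Since $D$ has uniform marginals and $\int_0^{1-v}(1-u)\de u=\frac12(1-v^2)$,
\begin{equation}\label{eq:step2}
\int_{\mathcal T}G\de D\geq\int H\de D-4\epsilon\bar B,
\qquad
\int H\de\Pi\geq\frac12\int(1-v^2)\Gamma(v)\de v-2\epsilon\bar B.
\end{equation}

\emph{Step 3: replacing $\Pi$ by $D$.}
Fix $u$.
As $v+f$ is non-decreasing, the negative part of the signed measure $\mathrm df(u,\cdot)$ has a density bounded by one.
This density vanishes almost everywhere on $\{f=0\}$.
Since $f\geq0$ and $f(u,1)=0$, the total variation of $f(u,\cdot)$ is at most
\[
2\,|\{v:f(u,v)>0\}|\leq\frac2\epsilon\int g_+(u,v)\de v.
\]
Thus $\Gamma$ is right-continuous, vanishes at $1$, and has total variation at most $4\bar B/\epsilon$.
Writing $\Gamma(v)=-\int\ind\{v<s\}\de\Gamma(s)$ and $1-u=\int\ind\{u<r\}\de r$, we get
\[
\Bigl|\int H\de D-\int H\de\Pi\Bigr|
\leq\frac{4\bar B}{\epsilon}\,\sup_R\bigl|(D-\Pi)(R\cap\mathcal T)\bigr|,
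\]
where $R$ ranges over axis-parallel rectangles.
Every rectangle satisfies $|(D-\Pi)(R)|\leq4\epsilon^4$.
Using $N=\lceil\epsilon^{-2}\rceil$ vertical strips of equal width, we can enclose $R\cap\mathcal T$ between two disjoint unions of at most $N$ rectangles, whose areas differ by at most $1/N$.
The supremum is therefore at most $4N\epsilon^4+1/N\leq9\epsilon^2$, and $\int H\de D\geq\int H\de\Pi-36\epsilon\bar B$.
With \eqref{eq:step2}, this gives
\[
\frac12\int(1-v^2)\Gamma(v)\de v\leq\int_{\mathcal T}G\de D+42\,\epsilon\bar B.
\]
Inserting this into \eqref{eq:step1} proves \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:classical}]
Let $C_n\in\cA$ with $\xi(C_n)\geq t/\sqrt n$, and pass to a convergent subsequence.
If the limit is not $\Pi$, then $\tau(C_n)\geq\rho(C_n)/3$ stays away from zero, and both tests have power tending to one.
Suppose that $C_n\to\Pi$.
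Kendall's statistic is a rank U-statistic, and Spearman's differs from one by $O(1/n)$.
Their asymptotic null variances are $\frac49$ and $1$.
By Lemma~\ref{lem:ustat}, the two powers are
\[
\Phi\bigl(\tfrac32\sqrt n\,\tau(C_n)-z_\alpha\bigr)+o(1)
\qquad\text{and}\qquad
\Phi\bigl(\sqrt n\,\rho(C_n)-z_\alpha\bigr)+o(1).
\]
The stated limits are thus lower bounds, by \eqref{eq:known} for SI, by Theorem~\ref{thm:bounds} for LTD and RTI, and by $\tau,\rho\geq0$ for LTD.

In the first two classes they are attained along $\Pi_s$ and $C_a$, with parameters tending to zero such that $\xi=t/\sqrt n$.
For the third, put $s:=t/\sqrt n$.
Let $V=U/s$ if $U\leq s$, and let $V$ be an independent uniform variable otherwise.
Then $C(u,v)/u$ equals $\min\{1,sv/u\}$ for $u\leq s$ and $v$ for $u\geq s$, so $C$ is LTD.
By \eqref{eq:coefficients}, $\xi=s$ and $\tau=\rho=s^2$.
Both powers therefore tend to $\alpha$.
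\end{proof}

\end{document}
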